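# On the cost of replacing ReLU by a bounded activation function

Claude

*Autonomous unpublished manuscript*

## Introduction

Let σ be a non-constant, bounded, monotone and locally Lipschitz activation function. It is shown in [Rossmannek, 2024] that two layers of two σ-neurons imitate a Rectified Linear Unit (ReLU) to any accuracy on compact sets. Every ReLU-network is therefore a limit of σ-networks with twice the depth and four times as many neurons. A related construction in [Zhang et al., 2024] doubles the depth and triples the width, and its authors leave open whether such factors are necessary. In this note, I prove two lower bounds. Neither restricts the size of the weights.

The first concerns the sigmoid and the hyperbolic tangent. I determine all architectures that approximate ReLU uniformly to any accuracy: they are exactly those that *contain* the (2,2) block. No amount of extra depth or width makes up for its absence.

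The second shows that the doubling of depth cannot, in general, be avoided by treating a network as a whole. For a uniformly dense set of analytic activation functions in the above class, certain ReLU-networks with L hidden layers need superpolynomially many σ-neurons if only 2L − 1 hidden layers are allowed. These activation functions are obtained at random. Among the common ones, I prove this bound only for the arctangent and L = 2.

Sets of networks with a fixed architecture are typically not closed [Petersen et al., 2021], so one has to understand their limits. Degenerate limits of shallow tanh-networks are analysed in [Bioli et al., 2026], and I claim no novelty for one hidden layer. The second proof borrows an idea from the depth hierarchy for ReLU-networks in [Safran, 2026]: among exponentially many copies of a hard function, one escapes the first layer. Here a copy has to escape two layers, whose huge weights may extract Taylor coefficients of very high order. I control this by a transcendence condition modelled on [Le Gal, 2010].

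## Results

An architecture $\mathcal A=(d,a_1,\dots,a_D,d')$ has $D$ hidden layers and $a_1+\dots+a_D$ hidden neurons. The set $\mathcal N_\sigma(\mathcal A)$ consists of all alternating compositions of σ and affine maps with these dimensions, beginning and ending with an affine map.

**Theorem 1.** *Let σ be the sigmoid or the hyperbolic tangent, let $\mathcal A=(1,a_1,\dots,a_D,1)$, and consider the uniform closure of $\mathcal N_\sigma(\mathcal A)$ on $[-1,1]$. If $a_l,a_{l+1}\ge2$ for some $l$, then the closure contains* ReLU*. Otherwise, every function in it is the restriction of a real-analytic function on $\mathbb R$.*

Thus, four neurons are necessary, and $(1,2,2,1)$ is the only way to arrange them. Restricting to segments gives a consequence in all input and output dimensions: an architecture without a (2,2) block has no non-affine ReLU-network in its uniform closure on a cube.

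For the second result, let $\sigma=\tau\circ\arctan$, where $\tau\colon\mathbb R\to\mathbb R$ is real-analytic and $\tau'$ is π-periodic and nowhere zero. Such a σ is bounded, strictly monotone and Lipschitz. For $\beta\in\mathbb Z$, let $\alpha_\beta(u)$ be the continuous argument of the point $(u,\beta u+1)$ with $\alpha_\beta(0)=\pi/2$. This is an analytic diffeomorphism from $\mathbb R$ onto an open interval of length π. Put $\sigma_\beta=\tau\circ\alpha_\beta$ and $\kappa=\tau(\pi)-\tau(0)$. Then
$$\sigma(g)=\sigma_\beta\big(1/(g-\beta)\big)-\kappa\,\mathbf 1_{g<\beta}\qquad(g\ne\beta).\tag{1}$$

**Assumption 2.** Let σ be of this form. Suppose that for all $\beta\in\mathbb Z$, all $n,S\ge1$ and all distinct $\xi_1,\dots,\xi_n\in\mathbb R$, the $nS$ numbers $\sigma_\beta^{(i)}(\xi_j)$, $0\le i<S$, have transcendence degree at least $nS-n$ over $\mathbb Q$.

**Proposition 3.** *Every non-constant, bounded, monotone and continuous function is a uniform limit on $\mathbb R$ of functions satisfying Assumption 2.*

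Fix $r\ge1$ and let $\varphi(x_0,\dots,x_r)=|x_1|+\dots+|x_r|-|x_0|$. Put $f_1=\mathrm{ReLU}$. Obtain $f_{k+1}$ from $f_k$ by substituting, for each variable, φ of a new block of $r+1$ variables. Then $f_L$ has $d=(r+1)^{L-1}$ variables. It is a ReLU-network with $L$ hidden layers and at most $4d$ hidden neurons.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let σ satisfy Assumption 2 and $L\ge2$, or let $\sigma=\arctan$ and $L=2$. Suppose $f_L$ lies in the $L^1([-1,1]^d)$-closure of $\mathcal N_\sigma(\mathcal A)$, where $\mathcal A$ has at most $2L-1$ hidden layers and $N$ hidden neurons. Then*
$$\max\{N,d\}\ge2^{cr/L^2}.$$

With $2L$ hidden layers, $16d$ neurons suffice by [Rossmannek, 2024, Theorem 3]. For fixed $L$, saving a single layer raises this to at least $\exp(\Omega(d^{1/(L-1)}))$. Hence, the depth in that theorem is optimal for its class of activation functions, even if the factor four is relaxed to an arbitrary polynomial overhead.

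**Remark 5.** The hypotheses matter.

(i) Theorem 1 fails for the arctangent. The function $\rho=1/(\pi/2-\arctan)$ is the locally uniform limit of $C[\pi/2-\arctan(C(\pi/2-\arctan x))]$ as $C\to\infty$, and $\rho(Cx)/C\to\mathrm{ReLU}(x)$. So $(1,1,1,1)$ suffices.

(ii) Theorem 1 fails in $L^p$ for $p<\infty$. Let $y=\tanh(\eta x-C\mathbf 1_{x<0})$. Then $\eta^{-1}(y+\mathbf 1_{y<-1/2})$ is an $L^p$-limit of tanh-networks with architecture $(1,2,1,2,1)$. It tends to ReLU as first $C\to\infty$ and then $\eta\to0$.

(iii) Analyticity alone does not give Theorem 4. For one analytic increasing sigmoidal function, two hidden layers with $O(d)$ neurons are dense in $C([0,1]^d)$ [Maiorov and Pinkus, 1999].

### Proof of Theorem 1

Both activation functions generate the same networks, so let $\sigma(y)=e^y/(1+e^y)$. ReLU lies in the closure of $\mathcal N_\sigma(1,2,2,1)$ on every compact set [Rossmannek, 2024, Proposition 2]. One neuron approximates the identity, so the first assertion follows.

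In this proof, intervals are compact with non-empty interior, and $\operatorname{osc}_Jg=\max_Jg-\min_Jg$. Let $\mathcal S_N$ be the set of functions $c_0+\sum_{j\le N}c_j\sigma(w_jx+b_j)$. It is invariant under affine changes of the argument and of the value.

**Lemma 6.** *Let $g_n\in\mathcal S_N$ have bounded oscillation on some interval. After passing to a subsequence, there are a finite set $Z$ and a real-analytic $G\colon\mathbb R\to\mathbb R$ with the following property. If $J$ is an interval disjoint from $Z$ and $\operatorname{osc}_Jg_n$ is bounded, then the oscillation of $g_n-G$ on the middle third of $J$ tends to zero.*

*Proof.* We suppress the dependence of the parameters on $n$. We may assume that each $w_j$ is non-negative and converges in $[0,\infty]$. Call a neuron *steep* if $w_j\to\infty$. We may also assume that the centres $-b_j/w_j$ of the steep neurons converge in $[-\infty,\infty]$. Let $Z$ be the set of their finite limits.

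Let $s_n$ be the sum of the non-steep terms. Write $s_n-s_n(0)=P_n/Q_n$, where $Q_n$ is the product of the corresponding factors $(1+e^{w_jx+b_j})/(1+e^{b_j})$. Each factor is a convex combination of $1$ and $e^{w_jx}$, so a subsequence of $Q_n$ converges locally uniformly to a positive analytic function.

The numerator $P_n$ is a combination of exponentials whose exponents are the subset sums of the non-steep $w_j$. It therefore solves a monic linear differential equation of fixed order, whose constant coefficients converge. If $P_n\ne0$, divide it by the norm of its initial data at $0$. A subsequence then converges locally uniformly to a non-zero entire solution. Thus,
$$s_n-s_n(0)=\lambda_nu_n,\qquad\lambda_n\ge0,$$
where $u_n$ converges locally uniformly to an analytic function $u\ne0$ on $\mathbb R$. Since $u(0)=0$, it is non-constant. If $P_n=0$ infinitely often, take $\lambda_n=0$ and $u_n(x)=x$.

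Now let $J$ be as in the statement. For large $n$, no steep centre lies in $J$. On $J$, each steep neuron then equals a constant plus or minus $E_j/(1+E_j)$, where $E_j=e^{-|w_jx+b_j|}$. Hence,
$$g_n=\text{const}+\lambda_nu_n+W^++W^-,$$
where $W^+$ and $W^-$ collect these fractions for the centres to the right and to the left of $J$, respectively. Put $A^\pm=\max_J|W^\pm|$.

Write $W^+=p/q$ with $q=\prod(1+E_j)$, so that $1\le q\le2^N$ on $J$. Here $p$ is a combination of $M\le2^N$ exponentials $e^{\mu_kx}$, and all $\mu_k\to\infty$. Let $T$ be the shift by $h=|J|/(3\cdot2^N)$. As in Turán's power sum method, $\prod_k(1-e^{-\mu_kh}T)$ annihilates $p$, which gives
$$|p(x)|\le o(1)\max_{1\le k\le M}|p(x+kh)|.$$
Therefore, $|W^+|\le o(1)A^+$ on the left two thirds of $J$. Likewise, $|W^-|\le o(1)A^-$ on the right two thirds. Comparing oscillations on the right two thirds yields
$$(1-o(1))A^+\le O(1+\lambda_n)+o(1)A^-.$$
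Together with the symmetric inequality, this shows $A^\pm=O(1+\lambda_n)$. So $W^\pm=o(1+\lambda_n)$ on the middle third. Since $u$ is non-constant there, $\lambda_n$ is bounded.

At least one such $J$ exists. We can thus pass to a subsequence with $\lambda_n\to\lambda$, and $G=\lambda u$ works for every $J$. ∎

Suppose that $g_n\in\mathcal S_N$ converges uniformly to $g$ on an interval. The lemma has two consequences.

**(a)** *The limit $g$ extends analytically to $\mathbb R$.* Indeed, $g-G$ is continuous, and it is locally constant outside a finite set.

**(b)** *If $g$ is non-constant, then $\liminf\operatorname{osc}_Jg_n>0$ for every interval $J\subseteq\mathbb R$.* Otherwise, apply the lemma to a subsequence with $\operatorname{osc}_Jg_n\to0$. Then $G$ is constant on part of $J$, hence everywhere, and so is $g$.

The next lemma prevents a layer from undoing an exponential distortion created by earlier layers.

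**Lemma 7.** *Let $g_n\in\mathcal S_N$, and let $I_n$ be intervals such that $\operatorname{osc}_{I_n}g_n$ has a limit in $(0,\infty)$. Then there are affine maps $\ell_n\colon[0,1]\to I_n$ such that a subsequence of $g_n\circ\ell_n-g_n(\ell_n(0))$ converges uniformly to a non-constant function.*

*Proof.* Let $g\in\mathcal S_N$. After multiplication by $\prod_j(1+e^{w_jx+b_j})^3$, each of $g'$, $g''$ and $(xg')'$ is a sum of at most $4^N$ real exponentials with affine coefficients. By Rolle's theorem, such a sum vanishes identically or has fewer than $2\cdot4^N$ zeros.

Cut $I_n$ at the sign changes of $g_n'$ and $g_n''$, and keep a piece with the largest oscillation. After affine changes, we may assume that $I_n=[0,1]$ and that $g_n$ is increasing and concave there, with $g_n(1)-g_n(0)=1$. The function $\gamma_n(x)=xg_n'(x)$ is positive on $(0,1)$. It satisfies $\gamma_n\le1$ and $\int_0^1\gamma_n(x)\,dx/x=1$. Let $m_n$ be its maximum on $[0,1]$, attained at $x_n$.

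On $[x_n/2,x_n]$, we have $m_n/x_n\le g_n'\le2m_n/x_n$. Unless $m_n\to0$, these intervals prove the lemma by the Arzelà–Ascoli theorem.

Suppose $m_n\to0$. The zero count gives $\int_0^1|\gamma_n'|\le Cm_n$ with $C=C(N)$. Hence,
$$\int_0^1\Big(\int_{s/2}^s|\gamma_n'|\Big)\frac{ds}s\le Cm_n=Cm_n\int_0^1\gamma_n(s)\frac{ds}s.$$
So there is an $s_n\in(0,1)$ with $\int_{s_n/2}^{s_n}|\gamma_n'|\le Cm_n\gamma_n(s_n)$. It follows that $\gamma_n(s_nx)/\gamma_n(s_n)\to1$ uniformly on $[1/2,1]$, and therefore
$$\frac{g_n(s_nx)-g_n(s_n)}{\gamma_n(s_n)}\to\log x$$
uniformly there. The logarithm has no analytic extension to $\mathbb R$, which contradicts (a). ∎

Suppose now that $\mathcal A$ has no (2,2) block. Then every affine map between hidden layers factors through $\mathbb R$. So every network is a composition of $D$ elements of $\mathcal S_N$, where $N=\max_la_l$. We show by induction on $D$ that a uniform limit of such compositions, on any interval $I$, extends analytically to $\mathbb R$. The case $D=1$ is (a).

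Let $g_n\circ H_n\to f$ uniformly on $I$, where $g_n\in\mathcal S_N$ and $H_n$ has $D-1$ factors. We may assume that $f$ is non-constant. Apply Lemma 7 with $I_n=H_n(I)$, and absorb $\ell_n$ into $g_n$ and $\ell_n^{-1}$ into $H_n$. Then $H_n(I)\supseteq[0,1]$, and by (b),
$$\liminf\operatorname{osc}_Jg_n>0\quad\text{for every interval }J.$$

The functions $\arctan\circ H_n$ are equicontinuous. Otherwise, along a subsequence, there would be intervals $U_n\subseteq I$ with $|U_n|\to0$ whose images $H_n(U_n)$ contain a fixed interval $J$. This would give $\operatorname{osc}_Jg_n\le\operatorname{osc}_{U_n}(g_n\circ H_n)\to0$.

Thus, a subsequence of $H_n$ converges to a continuous map $H\colon I\to[-\infty,\infty]$ whose image contains $[0,1]$. Let $U$ be a component of $\{|H|<\infty\}$. The convergence is uniform on compact subsets of $U$. By the induction hypothesis and the identity theorem, $H$ agrees on $U$ with one analytic function on $\mathbb R$. In particular, $H$ is bounded on $U$, which forces $U=I$.

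Finally, $g_n$ is bounded on every interval in the interior of $H(I)$. Take $G$ and $Z$ from Lemma 6. Then $f-G\circ H$ is locally constant outside $H^{-1}(Z\cup\partial H(I))$. This set is finite because $H$ is analytic and non-constant. By continuity, $f-G\circ H$ is constant. ∎

### Proof of Proposition 3

Write the given function as $\tau_0\circ\arctan$. Extend $\tau_0$ continuously to $\mathbb R$ so that $\tau_0(\cdot+\pi)-\tau_0$ is constant. After convolution with a narrow Gaussian, $\tau_0$ is analytic with a periodic, nowhere vanishing derivative. For small $\varepsilon>0$, the same holds for
$$\tau(s)=\tau_0(s)+\varepsilon\sum_{k\ge0}4^{-k}(A_k\cos2ks+B_k\sin2ks),$$
where the $A_k,B_k$ are independent and uniform on $[-1,1]$. We show that Assumption 2 holds almost surely.

Fix $\beta,n,S$. If the condition fails at $\xi=(\xi_1,\dots,\xi_n)$, then the vector of derivatives lies in an algebraic set $V\subseteq\mathbb R^{nS}$ that is defined over $\mathbb Q$ and has codimension greater than $n$. There are countably many such sets, so fix one.

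Condition on the coefficients with $k>nS$, and collect the others in $b\in\mathbb R^q$. By trigonometric Hermite interpolation, the map from $(b,\xi)$ to the vector of derivatives is a submersion. The preimage of $V$ is thus a finite union of manifolds of dimension less than $q$. Its projection to $\mathbb R^q$ has measure zero. ∎

### Proof of Theorem 4

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. A polynomial of degree $q$ in $s$ rational functions of degree at most δ has degree at most $qs\delta$. The *leading coefficient* of a Laurent series in $t$ is its first non-zero coefficient. A bar denotes the constant term of a power series.

**Lemma 8.** *Let σ satisfy Assumption 2, let $\beta\in\mathbb Z$, $x=(x_1,\dots,x_d)$ and $N\ge\max\{d,2\}$. Consider at most $N$ triples $g_j,u_j,y_j\in\mathbb R(x)((t))$, arranged in $D\ge1$ layers, such that*

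- *$g_j$ is an affine combination over $\mathbb R((t))$ of $x$ and the $y_i$ from earlier layers;*
- *$u_j=1/g_j$ belongs to $\mathbb R+t\,\mathbb R(x)[[t]]$;*
- *$y_j=\sigma_\beta(u_j)$, defined by Taylor expansion at $\bar u_j$.*

*Let $\Gamma\neq0$ be an affine combination over $\mathbb R((t))$ of $x$ and the $y_j$. Then its leading coefficient has degree at most $N^{CD^2}$, where $C$ is absolute.*

*Proof.* If $u_j\in\mathbb R((t))$, absorb $y_j$ into the constant terms. Among equal $u_j$, keep only an earliest one. The $u_j$ are then distinct, and each has a first non-constant coefficient, say at $t^{e_j}$ with $e_j\ge1$.

Choose $b_j\in\mathbb R[t]$ that agrees with $u_j$ below order $e_j$, and whose coefficient at $t^{e_j}$ differs from that of every $u_i$. Define rational functions of a variable $w$ by
$$v_0(w)=w,\qquad v_j(w)=t^{e_j}/(w-b_j).$$
All $v_j(u_i)$ are power series, and $\overline{v_j(u_j)}$ is non-constant for $j\ge1$.

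Put $T=5N^2$ and $m=N(T+1)$. Let $K$ be the field generated over $\mathbb Q$ by $t$, the $b_j$, and the coefficients of the affine combinations $g_j$ and Γ. There are at most $T-N$ generators. We prove the following by induction on $l$, with $M_0=1$ and $M_l=N^{O(l)}M_{l-1}$. All implied constants are absolute.

$(*)$ *If $z\ne0$ is a polynomial over $K$ of degree at most $q$ in $x$ and the $y_j$ of the first $l$ layers, then its leading coefficient has degree at most $qM_l$.*

This is clear for $l=0$, and $l=D$ gives the lemma. For the induction step, let $1,\dots,n$ be the indices in the first $l$ layers. We may assume $n\ge1$. Write $u=(u_1,\dots,u_n)$ and $y=(y_1,\dots,y_n)$. Products and functions of vectors are taken coordinate-wise.

*Step 1: an algebra of rank $n$.* Introduce an indeterminate $\zeta_\mu$ for every monomial μ of degree at most $m$ in $v_0,\dots,v_n$. Put $\Bbbk=\mathbb R(\zeta)$ and $\mathcal O=\Bbbk(x)[[t]]$. Let $\mathcal B\subseteq\mathcal O^n$ be the unital $\mathcal O$-algebra generated by $v_0(u),\dots,v_n(u)$. It is free of rank $n$ because the $u_i$ are distinct.

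The $n$-dimensional algebra $\mathcal B/t\mathcal B$ is spanned by monomials of degree less than $n$. By Nakayama's lemma, $\mathcal B$ has a basis $\mu_1(u),\dots,\mu_n(u)$ of such monomials, with $\mu_1=1$. Write $\mu(u)=\sum_ic_{i\mu}\mu_i(u)$. The $c_{i\mu}$ do not involve ζ.

By Cramer's rule, each coordinate of $v_j(u)\mu_i(u)$ in this basis is a quotient of polynomials over $K$ of degree $N^{O(1)}$ in $g_1,\dots,g_n$. These involve only $x$ and the first $l-1$ layers, so $(*)$ applies to them. Every $c_{i\mu}$ is an integer polynomial of degree at most $m$ in these $(n+1)n^2$ coordinates. Consequently, the functions
$$R_i=\sum_\mu\bar c_{i\mu}\zeta_\mu\in\Bbbk(x)$$
have degree at most $N^{O(1)}M_{l-1}$ in $x$.

*Step 2: replacing $\sigma_\beta$ by a polynomial.* Let $\chi(w)=\prod_{j\le n}(w-b_j)$ and $S=(2m+2)n$. Modulo $t$, the polynomial χ equals $\prod_j(w-u_j)$, which vanishes at $u$. Hence, $\chi(u)\in t\mathcal B$.

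The module $t^2\chi(u)^m\mathcal B$ has rank $n$, so it contains $t^\nu\mathcal O^n$ for some ν. Take a real polynomial that has the same derivatives of order less than $\max\{\nu,S\}$ as $\sigma_\beta$ at every $\bar u_j$. Let $h$ be its remainder modulo $\chi^{2m+2}$. Then $y-h(u)\in t^2\chi(u)^m\mathcal B$. Put
$$H=h-t\chi^m\sum_\mu\zeta_\mu\mu.$$
This is a polynomial in $w$ of degree less than $S$, with coefficients in $\Bbbk[[t]]$, and
$$y=H(u)+t\chi(u)^m\sum_{i\le n}\rho_i\mu_i(u)\qquad\text{with }\rho_i\in\mathcal O,\quad\bar\rho_i=R_i.\tag{2}$$

Let $F$ be generated over $K$ by the coefficients of $H$, and let $\bar F\subseteq\Bbbk$ be its residue field. Algebraically independent residues have algebraically independent lifts. So $\bar F$ has transcendence degree at most $T-N+S$ over $\mathbb Q$.

On the other hand, $\bar F$ contains the $\bar u_j=\bar b_j$ and the coefficients of $\bar H=\bar h$. The polynomial $\bar h$ interpolates $\sigma_\beta$ at the $S$ zeros of $\bar\chi^{2m+2}$, counted with multiplicity. By Assumption 2, the corresponding $S$ derivatives have transcendence degree at least $S-N$, and they lie in $\bar F\cap\mathbb R$. Thus, the field $\Bbbk'=\mathbb R(\bar F)$ has transcendence degree at most $T$ over $\mathbb R$.

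*Step 3: the $R_i$ are algebraically independent over $\Bbbk'(x)$.* Suppose not. Apply the Jacobian criterion, in the variables ζ, to the $R_i$ together with a transcendence basis of $\Bbbk'$ over $\mathbb R$. It gives a non-zero $\lambda\in\Bbbk(x)^n$ such that $(\sum_i\lambda_i\bar c_{i\mu})_\mu$ is a $\Bbbk(x)$-combination of at most $T$ vectors with entries in $\Bbbk$. In other words, a non-zero $\Bbbk(x)$-linear functional Λ on $\mathcal B/t\mathcal B$ maps all monomials of degree at most $m$ into a $\Bbbk$-vector space of dimension at most $T$.

For each $1\le j\le n$, the $NT+1$ vectors
$$\big(\Lambda(\mu_i(u)v_j(u)^s)\big)_{i\le n},\qquad0\le s\le NT,$$
are therefore linearly dependent over $\Bbbk$. So there is a non-zero polynomial $p_j$ over $\Bbbk$ such that Λ vanishes on the ideal generated by $p_j(v_j(u))$.

The $j$-th coordinate $\pi_j$ of $p_j(v_j(u))$ is a unit of $\mathcal O$, since $\overline{v_j(u_j)}$ is transcendental over $\Bbbk$. Moreover, $\prod_j(p_j(v_j(u))-\pi_j)=0$, since the $j$-th factor vanishes in the $j$-th coordinate. Expanding the product shows that the $p_j(v_j(u))$ together generate the unit ideal. Hence $\Lambda=0$, a contradiction.

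*Step 4: conclusion.* Apply (2) layer by layer, keeping a common denominator. Each layer multiplies degrees by $N^{O(1)}$. So $z=\Phi_1(x,\rho)/\Phi_2(x,\rho)$ for non-zero polynomials $\Phi_1,\Phi_2$ over $F$ of degree at most $qN^{O(l)}$.

Multiply $\Phi_i$ by a power of $t$ so that its coefficients are power series and $\bar\Phi_i\ne0$. By Step 3, $\bar\Phi_i(x,R_1,\dots,R_n)\ne0$, so this is the leading coefficient of $\Phi_i(x,\rho)$. The degree bound in Step 1 now gives $(*)$. ∎

We turn to the theorem. Enlarge $N$ so that $N\ge d$, and let $M=N^{4CL^2}$, where $C\ge1$ is as in Lemma 8. Since $r\le N$, it suffices to derive a contradiction from
$$2^r>N(4rM+1).\tag{3}$$
We allow every pre-activation, and the output, to be an affine combination of the input and of all earlier layers. We also allow empty layers, so we may assume that there are exactly $2L-1$ hidden layers. Regard each $f_k$ as a function on $\mathbb R^d$ that ignores the surplus coordinates.

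*Families.* A *family* $\psi_t$ is a network of this shape whose parameters are convergent Laurent series in a small $t>0$. It *represents $f$ near $p$* if, for all $x$ near $p$ and all small $t$, there is an $x'$ with
$$|x'-x|+|\psi_t(x')-f(x)|=O(t),$$
uniformly in $x$. A neuron is *regular at $p$* if its pre-activation is $t^{-e}G(x,t)$, where $G$ is analytic near $(p,0)$ and either $e=0$, or $e>0$ and $G(p,0)\ne0$. The output of such a neuron extends analytically to $(p,0)$; in the second case, this follows from (1).

We prove the following statement for $k=L,L-1,\dots,1$, and then refute it for $k=1$.

$(P_k)$ *Some family represents $f_k$ near $0$, and its first $2(L-k)$ layers are regular at $0$.*

The function σ is globally subanalytic. For $\delta>0$, consider the parameters of all networks ψ such that every $x\in[-\frac12,\frac12]^d$ admits an $x'$ with $|x'-x|+|\psi(x')-f_L(x)|\le\delta$. This condition is globally subanalytic in δ and the parameters. It can be met for every δ because $f_L$ is continuous and lies in the $L^1$-closure. A globally subanalytic family of non-empty sets has a globally subanalytic selection, and such a function of δ is a convergent Puiseux series for small $\delta>0$ [van den Dries, 1986], [van den Dries and Miller, 1996]. Substituting a power of $t$ for δ gives $(P_L)$.

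*Zooming in.* Assume $(P_k)$ and put $l=2(L-k)$. Each pre-activation in layer $l+1$ is $t^{-e}G(x,t)$, where $G$ is analytic near $(0,0)$ and either $e=0$, or $e>0$ and $G(\cdot,0)\not\equiv0$. Let the integer $s\ge2$ exceed the orders of vanishing at $0$ of the latter functions $G(\cdot,0)$. Replace $\psi_t(x)$ by $t^{-1}\psi_{t^s}(tx)$.

Since $f_k$ is positively homogeneous, the new family represents $f_k$ near every point. Each pre-activation $g$ in the first $l+1$ layers is now a Laurent series with polynomial coefficients, of one of the forms
$$g=\text{const}+O(t)\qquad\text{or}\qquad g=t^{-e}(Q(x)+O(t))\quad\text{with }e>0,\ Q\ne0.$$
In the first $l$ layers, $Q$ is constant. Let Ω be the set on which no $Q$ vanishes. The first $l+1$ layers are regular at every point of Ω.

Choose $\beta\in\mathbb Z$ different from all constants in the first form. Then $1/(g-\beta)\in\mathbb R+t\,\mathbb R(x)[[t]]$ for all these neurons. For small $t$, the indicator in (1) is constant in the first $l$ layers. In layer $l+1$, it depends only on the signs of the $Q$. Thus, the $g-\beta$ form a system as in Lemma 8.

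Consider a pre-activation in layer $l+2$, or the output if $k=1$. Near each point of Ω, it equals $\Gamma+b(t)$. Here Γ is one fixed affine combination as in Lemma 8, and $b(t)$ is one of finitely many series in $\mathbb R((t))$. The denominators of the coefficients of Γ divide products of the $Q$.

If all coefficients of Γ are constant, the neuron is regular on Ω. Otherwise, let $R=A/B$ be the first non-constant coefficient, in lowest terms. The neuron is then regular at every $p\in\Omega$ for which $R(p)$ avoids a certain finite set. After subtracting a Laurent polynomial in $t$ from Γ, the function $R$ is its leading coefficient. By Lemma 8, all $Q$ and $R$ have degree at most $M$.

*From $(P_k)$ to $(P_{k-1})$.* Let $k\ge2$. Consider the polynomials $Q$ and the 1-forms $B\,dA-A\,dB$. There are at most $N$ of them, all non-zero and of degree at most $2M$. Take one block $(x_0,\dots,x_r)$ of variables of $f_k$, and the $2^r$ hyperplanes
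$$x_0=\epsilon_1x_1+\dots+\epsilon_rx_r,\qquad\epsilon\in\{\pm1\}^r.$$

A non-zero polynomial of degree at most $2M$ vanishes on at most $2M$ of them. A non-zero 1-form $\sum V_i\,dx_i$ of degree at most $2M$ pulls back to zero on at most $4rM+1$ of them. To see this, note that the pull-back has the coefficients $V_i+\epsilon_iV_0$ for $1\le i\le r$, and $V_i$ for the variables outside the block. If one of the latter is non-zero, the bound $2M$ applies. Otherwise, for all but at most one ϵ, some $V_i+\epsilon_iV_0$ is a non-zero polynomial, and there are only $2r$ such polynomials.

By (3), some hyperplane keeps all our polynomials and forms non-zero. Restrict to it by eliminating $x_0$, and repeat with each of the other blocks. We obtain a subspace $W$ on which no $Q$ vanishes identically and every $R$ is non-constant.

The points of $W$ with $\epsilon_ix_i>0$ for $1\le i\le r$ in every block form a non-empty open subset of $W$. It therefore contains a point $p\in\Omega$ at which the first $l+2$ layers are regular. Near $p$, the copies of φ are independent linear forms that vanish at $p$. An affine change of coordinates gives $(P_{k-1})$.

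For $\sigma=\arctan$ and $L=2$, this step is needed only with $l=0$, and Lemma 8 can be avoided. The $Q$ are affine, and $d\Gamma=\omega/\prod_j(1+g_j^2)$, where the $g_j$ are the pre-activations of the first layer and ω is a polynomial 1-form of degree at most $2N$ over $\mathbb R((t))$. The leading coefficient of ω is $dR$ times a polynomial without zeros in Ω. We use it in place of $B\,dA-A\,dB$.

*Refuting $(P_1)$.* No degree bound is needed here. Near each point of Ω, the output $\Gamma+b(t)$ is a convergent Laurent series that represents $\mathrm{ReLU}(x_1)$. Its coefficients of negative order must vanish, and its coefficient of order zero must equal $\mathrm{ReLU}(x_1)$. So the coefficient of $t^0$ in Γ is a rational function that differs from $\mathrm{ReLU}(x_1)$ by a locally constant function on the dense open set Ω. Its derivative in $x_1$ equals $0$ on one open set and $1$ on another, which is impossible. ∎

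## References

[Bioli et al., 2026] Bioli, I., Gonnella, I. C., Marcati, C., and Pichi, F. (2026). Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.

[Le Gal, 2010] Le Gal, O. (2010). A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse Math.*, 19(3–4):479–492.

[Maiorov and Pinkus, 1999] Maiorov, V. and Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91.

[Petersen et al., 2021] Petersen, P., Raslan, M., and Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 21:375–444.

[Rossmannek, 2024] Rossmannek, F. (2024). A comment on approximation capacities of neural networks. Note, March 2024.

[Safran, 2026] Safran, I. (2026). Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

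[van den Dries, 1986] van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 15(2):189–193.

[van den Dries and Miller, 1996] van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540.

[Zhang et al., 2024] Zhang, S., Lu, J., and Zhao, H. (2024). Deep network approximation: Beyond ReLU to diverse activation functions. *J. Mach. Learn. Res.*, 25. arXiv:2307.06555.
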